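# N-of-1 Surrogacy with Noisy Surrogates: Minimax Rates for Comparing Individual-Level Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An N-of-1 trial chooses a person's treatment from $k$ short-term surrogate measurements. The decision rule must be validated on other people, each of whom supplies one measurement and one long-term outcome. Existing theory assumes that one measurement reveals a person's latent type, which fails under measurement error. We determine how many outcomes are then needed to select the better of two rules. We assume two treatments, bounded outcomes, noise that does not affect the outcome, and a known distribution of the outcome-free data.

First, for any noise model and fixed treatment sequence, we find the exact minimax exponent in the worst case over panels of independent biomarkers following that model. Second, for Gaussian noise and bijective mean responses whose laws have log-concave envelopes, we obtain sharp rates that do not depend on the dimension. With $n$ outcomes per treatment and $k\ge2$, the minimax excess regret has order $n^{-1/(2k)}$ if the two mean responses differ by an isometry. It has order $\min\{1,\sqrt{k/\log n}\}$ if they may differ by a bi-Lipschitz map. Third, when one mean response is spherical Gaussian and the other is a continuous bijection of it, a polynomial rate is possible if and only if that bijection is affine.

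Finally, we show that measuring each population subject once under both treatments removes this obstruction. In fixed dimension and with known Gaussian noise, the best rule for a balanced trial can then be learned at a polynomial rate for all sub-Gaussian mean responses, invertible or not.

## 1 Introduction

N-of-1 trials repeat exposures because a single measurement of a person is unreliable. When the outcome of interest is remote, such as the onset of a chronic disease, the trial can record only surrogates. Their meaning must be learned from a population study in which each subject is treated once. The evidence about outcomes is therefore attached to a less informative record than the one used for the decision.

Classical surrogacy criteria and the surrogate index concern average effects, where this mismatch does not arise (Prentice, 1989; Buyse et al., 2000; Athey et al., 2026). Anonymous (2026) introduced the individual-level problem. They score a surrogate map by the regret of the decisions it induces, and identify this regret by imputing outcomes from the population study. Their argument requires *invertibility*: one exposure determines the subject's latent type exactly. They leave open whether evaluation is possible without it.

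Invertibility excludes the reason for repeating exposures, since a second exposure then adds no information about the type. With noise, imputation is biased, because the same error enters both the decision and the imputed outcome. We ask how many long-term outcomes *any* method needs in order to compare rules that use $k$ noisy exposures.

Our contributions are as follows. In Section 2, we formulate this as a minimax problem. In Section 3, we define the *reliability exponent* of a measurement model and prove that it is the exact dimension-free minimax exponent for independent panels. In Section 4, we add Gaussian error to an invertible model. Under a log-concave envelope condition, the worst-case number of outcomes needed for a small excess regret $\epsilon$ is, in every dimension:

| Measurements | Map between the two mean responses | Outcomes needed |
|---|---|---|
| Exact | Any bijection | $\Theta(\epsilon^{-2})$ |
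| Noisy | Isometry | $(\Theta(1/\epsilon))^{2k}$ |
| Noisy, $k\ge2$ | Bi-Lipschitz | $\exp\Theta(k/\epsilon^2)$ |

For spherical Gaussian types, we also show that every fixed continuous non-affine map rules out polynomial rates. In Section 5, we show that one run-in cycle in the population study restores polynomial rates in fixed dimension, without invertibility or knowledge of the response functions. Appendix A.1 discusses earlier work, and the remaining appendices contain the proofs.

## 2 Setting

### 2.1 Data-generating process

The regret of Anonymous (2026) is an average over pairs of treatments, so we study one pair, $a\in\{1,2\}$. We hold observed covariates fixed.

A *measurement model* $\mathcal M$ consists of a law $\Pi$ for the latent type $U$, kernels $P_a(\cdot\mid u)$ for the surrogate, and a protocol with $k$ exposures. All spaces are standard Borel. Given $U$ and the past, an exposure to $a$ returns a fresh draw from $P_a(\cdot\mid U)$. The protocol may choose treatments adaptively unless we state otherwise. We write $Z$ for the subject's full record.

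The population study has $n$ independent subjects in each arm $a$. Each has a type $U\sim\Pi$, one measurement $S\sim P_a(\cdot\mid U)$, and an outcome $Y\in[-1,1]$.

**Assumption 1 (Nondifferential error).** *In arm $a$, $\mathbb E[Y\mid U,S]=\mu_a(U)$ for some measurable $\mu_a$.*

The functions $\mu_a$ are otherwise arbitrary, so confounding by the type and direct treatment effects are allowed. Some restriction on the role of the noise is necessary. Binary outcomes with conditional means $\mu_a(U)$ and $\mathbb E[\mu_a(U)\mid S]$ generate the same data, but in general they have different subject-level means.

### 2.2 Comparing individual-level rules

A *rule* $\delta$ recommends treatment $a$ with probability $\delta_a(Z)$. For example, a surrogate map $f$ induces the rule that picks the treatment with the larger within-subject average of $f(S)$. The value and the average individual-level regret of a rule are

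$$V(\delta)=\sum_a\mathbb E[\delta_a(Z)\mu_a(U)],\qquad R(\delta)=\mathbb E\big[\max_a\mu_a(U)\big]-V(\delta).$$

**Definition 1 (Minimax selection regret).** *Let*

$$\mathfrak R_n(\mathcal M)=\sup_{\delta,\delta'}\ \inf_{\hat\delta}\ \sup\ \Big\{\mathbb E R(\hat\delta)-\min\{R(\delta),R(\delta')\}\Big\}.$$

*The infimum is over procedures that use the population study to select $\hat\delta\in\{\delta,\delta'\}$. The inner supremum is over outcome laws satisfying Assumption 1.*

The procedure may depend on $\mathcal M$, so $\mathfrak R_n$ measures only the cost of scarce outcomes. Our lower bounds therefore hold however many outcome-free N-of-1 records are available.

## 3 Evaluation under an arbitrary measurement model

### 3.1 Weighting population outcomes

We estimate $V_a=\mathbb E[\delta_a(Z)\mu_a(U)]$ by $n^{-1}\sum_i w(S_i)Y_i$, summing over arm $a$. Put $q(u)=\mathbb E[\delta_a(Z)\mid U=u]$. Since $|Y|\le1$, the mean squared error is at most

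$$\mathbb E\big[(\mathbb E[w(S)\mid U]-q(U))^2\big]+n^{-1}\mathbb E[w(S)^2].\tag{1}$$

The first term equals $\mathbb E[(w(S)-\delta_a(Z))(w(S')-\delta_a(Z'))]$, where $S,S',Z,Z'$ are conditionally independent repeats on one subject. Thus (1) is determined by the law of outcome-free data. The upper bounds in Sections 3 and 4 are attained by minimizing (1) and selecting the rule with the larger estimated value.

### 3.2 The reliability exponent

For $\nu\in L^2(\Pi)$, let $Q_a\nu=\mathbb E[\nu(U)\mid S]$ in arm $a$, and let $Q_Z\nu=\mathbb E[\nu(U)\mid Z]$. Define

$$\mathsf A_a=Q_a^*Q_a,\qquad \mathsf B=Q_Z^*Q_Z.$$

These are positive contractions on $L^2(\Pi)$. For a standardized trait $\nu(U)$, the numbers $\langle\nu,\mathsf A_a\nu\rangle$ and $\langle\nu,\mathsf B\nu\rangle$ are the shares of its variance explained by one measurement and by the whole trial. We write $\preceq$ for the positive semidefinite order.

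**Definition 2 (Reliability exponent).** *With $\sup\varnothing=0$, let*

$$\theta_*=\sup\{\theta\in(0,1]:\ \mathsf B\preceq\mathsf A_a^{\theta}\ \text{ for }a=1,2\}.$$

Let $\mathcal M^{\otimes d}$ be the panel of $d$ independent copies of $\mathcal M$. Its type has $d$ independent components, and each exposure measures each component with independent noise. Outcomes and rules may combine the components arbitrarily.

**Theorem 1 (Exact exponent).** *Let $\mathcal M$ be any measurement model with a fixed treatment sequence. For every $\theta>\theta_*$ there is $c>0$ such that, for all $n$,*

$$c\,n^{-\theta/2}\ \le\ \sup_{d\ge1}\mathfrak R_n(\mathcal M^{\otimes d})\ \le\ 4\,n^{-\theta_*/2}.$$

The proof is in Appendix A.3. It needs no smoothness, compactness or completeness condition, and the operators need not commute. Under invertibility, $\mathsf A_a=I$ and $\theta_*=1$.

**Example 1 (A ratio of log reliabilities).** For a scalar type, the reliability of an observation $O$ is $\operatorname{Var}(\mathbb E[U\mid O])/\operatorname{Var}U$. Let $\rho_a,\rho_Z\in(0,1)$ be the reliabilities of one measurement and of a trial containing both treatments. Consider any of three models:

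- a Gaussian type with linear responses and Gaussian noise;
- a Gamma type with Poisson counts whose means are proportional to $U$;
- a two-valued type with arbitrary noise.

In each, the orthogonal polynomial of degree $j$ is an eigenfunction with eigenvalues $\rho_a^j$ and $\rho_Z^j$ (see Diaconis et al., 2008, for the first two). Hence

$$\theta_*=\min_a\frac{\log\rho_Z}{\log\rho_a}.$$

In the Gaussian model with $\rho_1=\rho_2=0.8$ and four exposures, $\theta_*\approx0.27$. At this rate, halving the error takes about 160 times as many outcomes.

## 4 Evaluation under Gaussian measurement error

We now allow dependent biomarkers and adaptive protocols. Throughout, $G$ denotes a fresh standard Gaussian vector.

**Assumption 2 (Noisy invertible responses).** *An exposure to $a$ returns $g_a(U)+\sigma G\in\mathbb R^d$, where $\sigma>0$ and each $g_a$ is a measurable bijection onto $\mathbb R^d$.*

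We call $\varphi=g_2\circ g_1^{-1}$ the *transition map*. It sends a subject's mean response under one treatment to their mean response under the other. With $\sigma=0$ the model would be invertible, and $\mathfrak R_n$ would have order $n^{-1/2}$ for every $\varphi$.

### 4.1 Dimension-free minimax rates

**Assumption 3 (Regularity).** *Both $\varphi$ and $\varphi^{-1}$ are $L$-Lipschitz. For each $a$, the density of $g_a(U)$ is at most $C$ times some log-concave probability density.*

Fix $d,\sigma,k$ and $L,C\ge1$. Let $\mathfrak M_{\rm Lip}$ contain all models satisfying Assumptions 2 and 3, with any protocol of $k$ exposures. Let $\mathfrak M_{\rm aff}$ be the subclass in which $\varphi$ is affine.

**Theorem 2 (Minimax rates).** *For every $d\ge1$, $\sigma>0$ and $n\ge3$:*

*(a) For affine transitions,*

$$\tfrac1{32}\,n^{-1/(2kL^2)}\ \le\ \sup_{\mathfrak M_{\rm aff}}\mathfrak R_n\ \le\ 4\sqrt C\,n^{-1/(2kL^2)}.$$

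*(b) If $k\ge2$, $L\ge2$ and $C\ge4$, then*

$$\tfrac1{400}\min\Big\{1,\sqrt{\tfrac{k}{\log n}}\Big\}\ \le\ \sup_{\mathfrak M_{\rm Lip}}\mathfrak R_n\ \le\ \min\Big\{2,\ 6L\sqrt{\tfrac{Ck}{\log n}}\Big\}.$$

*The lower bound in (b) already holds for the two rules induced by the single-biomarker maps $f(s)=\pm s_1$.*

We prove Theorem 2 in Appendix A.4. The noisy surrogate equation simulated by Anonymous (2026) is affine with $L=C=1$, although their simulated outcome also depends on the noise.

For $L=1$, part (a) gives an exchange rate between two kinds of data. If outcomes were linked to full trial records, direct averaging would give a root-$n$ rate. In the worst case, $n$ subjects measured once are therefore worth about $n^{1/k}$ linked subjects.

The envelope condition cannot simply be dropped. Let $U$ be uniform on $\{\pm1\}$, with measurements $\pm U+G$. Estimating $U$ by the sign of the sufficient statistic shows that $1-\rho_Z\le2e^{-k/2}$. By Theorem 1 and Example 1, panels of such biomarkers have an exponent that is exponentially small in $k$.

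### 4.2 Polynomial rates require affine transitions

Theorem 2(b) is a worst case over transition maps. For Gaussian types, polynomial rates fail for each non-affine map separately.

**Theorem 3 (Rigidity).** *Let Assumption 2 hold with $g_1(U)\sim N(0,\tau^2I_d)$ and $\varphi$ continuous. Let the protocol be a fixed sequence that includes treatment 2. Then $\mathfrak R_n=O(n^{-c})$ for some $c>0$ if and only if $\varphi$ is affine.*

The proof is in Appendix A.5. The theorem applies at every positive noise level, and it covers known analytic maps such as $\varphi(x)=x+0.01\tanh x$.

## 5 Learning the best rule with one run-in cycle

The obstruction in Theorem 3 arises because the trial observes the type through two response functions, while each population subject is observed through only one. This suggests a change of design.

Before entering their arm, population subjects undergo one short exposure to each treatment. We then observe

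$$X=W+\sigma G,\qquad W=(g_1(U),g_2(U))\in\mathbb R^{2d}.$$

We require Assumption 1 with $X$ in place of $S$, so the run-in must not alter the long-term outcome. The type space, its law and the measurable functions $g_a$ are now arbitrary and unknown. In particular, the $g_a$ need not be injective.

**Theorem 4 (One cycle suffices).** *Suppose the N-of-1 trial gives each treatment $m\ge2$ times, each exposure returning $g_a(U)+\sigma G$ with $\sigma$ known. Suppose $\mathbb E\exp(|W|^2/\tau^2)\le C_0$, and fix*

$$0<\theta<\theta_0:=\frac{\log(1+\sigma^2/(m\tau^2))}{\log(1+\sigma^2/\tau^2)}.$$

*There are an estimator $\hat V$ and a rule $\hat\delta$, computed from the run-in study and $(m,\sigma,\tau,\theta)$ alone, such that*

$$\mathbb E\sup_\delta|\hat V(\delta)-V(\delta)|\le Kn^{-\theta/2},\qquad \mathbb E R(\hat\delta)-\inf_\delta R(\delta)\le2Kn^{-\theta/2}.$$

*Here $\delta$ ranges over all rules, and $K$ depends only on $d,m,\sigma,\tau,\theta,C_0$.*

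Appendix A.6 gives the rule explicitly. Since $\theta_0>1/m$, the rate $n^{-1/(2m)}$ is always available. This covers every Lipschitz transition in Theorem 3. If the mean responses are bounded, $\tau$ can be taken arbitrarily small, which gives the rate $n^{-1/2+\eta}$ for every $\eta>0$.

## 6 Discussion

Individual-level rules can be compared without exact invertibility, but the cost is governed by how much more the trial reveals than a population measurement does. Longer trials are not harmful, since extra exposures can be ignored. What becomes expensive is verifying that a rule uses them well. In the setting of Theorem 3 with a non-affine Lipschitz transition, one extra measurement per population subject changes that cost from superpolynomial to polynomial.

Our rates are worst cases over outcome functions. Parametric outcome models may allow faster rates. Smoothness of a fixed order does not change the exponent in Theorem 2(a), because the hard instances need only be rescaled by a power of $\log n$.

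Theorems 1–3 do not bound the number of outcome-free subjects or the computation needed to minimize (1). We study differences in regret rather than its absolute level. We do not treat carryover, or treatments absent from the population study.

## A Appendix

### A.1 Related work

**Surrogates for individual decisions.** The two-study design and the regret criterion come from Anonymous (2026), who examine noise only by simulation. Xu et al. (2025) evaluate rules based on pre-treatment covariates. Imbens et al. (2025) and Hung & Chen (2026) use proxies of a hidden confounder to recover average long-term effects. These works do not give rates for a rule that sees a richer record than the subjects with outcomes.

**Measurement error.** Fan & Truong (1993) established logarithmic rates for regression with Gaussian covariate error. The closest statistical precedent is Carroll et al. (2009), who study prediction when training and future errors have different laws. Butucea & Comte (2009) obtain polynomial deconvolution rates when a linear functional and the noise are both supersmooth. In one dimension, the exponent in Theorem 2(a) reflects that known mechanism. Our additions are the dimension-free bounds, the exact exponent for arbitrary kernels, and the results on nonlinear transitions.

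**Inverse problems.** Balancing a linear estimator against a two-point lower bound is classical (Donoho, 1994; Polyanskiy & Wu, 2019), and Lemmas 1 and 2 are of this kind. The observable form of (1) is the familiar double-sampling identity. Rates for proximal estimators are usually derived from assumed source conditions (Bennett et al., 2023). We derive the corresponding condition from the measurement model and show that its exponent cannot be improved.

**Analytic tools.** Theorem 2 relies on a log-convexity theorem of Klartag & Putterman (2021). Lemma 3 is a version of the characterization of operator geometric means by Frenkel et al. (2025), and we include a direct proof. Theorem 3 adapts Bernstein's classical argument that geometric polynomial approximation implies analyticity.

### A.2 Three lemmas

Unmarked norms are $L^2$ norms.

**Lemma 1 (Upper bound).** *Fix a rule, an arm $a$, and a probability law $\Pi_0$ with $\Pi\le C\Pi_0$. Compute operators and norms under $\Pi_0$. Set*

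$$\lambda=1/n,\qquad h=(\mathsf A_a+\lambda)^{-1}q,\qquad w=Q_ah,\qquad J=\lambda\langle q,h\rangle.$$

*Then (1), evaluated under $\Pi$, is at most $CJ$. If $\mathsf B\preceq\mathsf A_a^\theta$ for some $\theta\in(0,1]$, then $J\le n^{-\theta}$.*

*Proof.* The function $Q_a^*w(u)=\int w\,dP_a(\cdot\mid u)$ is the conditional mean of $w(S)$ under either type law. We have $q-Q_a^*w=\lambda h$ and $\|w\|^2=\langle h,\mathsf A_ah\rangle$. Hence (1) is at most $C\lambda\langle h,(\mathsf A_a+\lambda)h\rangle=CJ$.

Next, $\langle q,h\rangle=\langle\delta_a,Q_Zh\rangle$ and $\|\delta_a\|\le1$. Since $x^\theta\le\lambda^{\theta-1}(x+\lambda)$ for $x\ge0$,

$$\langle q,h\rangle^2\le\langle h,\mathsf Bh\rangle\le\lambda^{\theta-1}\langle h,(\mathsf A_a+\lambda)h\rangle=\lambda^{\theta-1}\langle q,h\rangle.\qquad\square$$

Selecting the rule with the larger estimated value loses at most the sum of four absolute estimation errors, one for each rule and arm. Therefore

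$$\mathfrak R_n\le4\sqrt{C\sup_{\delta,a}J},\tag{2}$$

where $\Pi_0$ may depend on the arm.

**Lemma 2 (Lower bound).** *Suppose $|\nu|\le1$ and $\|Q_a\nu\|^2\le1/n$ for some arm $a$. Then for every $|\psi|\le1$,*

$$\mathfrak R_n\ge\tfrac1{16}\big|\mathbb E[\psi(Z)\nu(U)]\big|.$$

*In particular, $\mathfrak R_n\ge\|Q_Z\nu\|_1/16$.*

*Proof.* Take the two rules with $\delta_a=(1\pm\psi)/2$. Let $Y\in\{\pm1\}$ have mean zero in the other arm, and consider the hypotheses $\mu_a=\pm\nu/2$. They favor opposite rules, and a wrong selection costs $|\mathbb E[\psi\nu]|/2$.

The Hellinger affinity for one subject in arm $a$ is

$$\mathbb E\sqrt{1-(Q_a\nu)^2/4}\ \ge\ 1-\frac1{4n}.$$

By Le Cam's inequality, the two error probabilities sum to at least $\frac12(1-\frac1{4n})^{2n}\ge\frac14$. One of them is thus at least $1/8$. For the last claim, take $\psi=\operatorname{sign}(Q_Z\nu)$. $\square$

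**Lemma 3 (Tensorization).** *Let $\mathsf A,\mathsf B$ be positive contractions and let $\theta\in(0,1]$. Suppose that*

$$\langle x,\mathsf B^{\otimes m}x\rangle\le\langle x,\mathsf A^{\otimes m}x\rangle^\theta$$

*for all $m$ and all unit vectors $x$. Then $\mathsf B\preceq\mathsf A^\theta$.*

*Proof.* Define $\mathsf A_N=(\lfloor N\mathsf A\rfloor+1)/N\succeq\mathsf A$ by functional calculus. The spectrum of $\mathsf A_N^{\otimes m}$ has at most $(m+1)^{N+1}$ points. Given $\nu$, decompose $\nu^{\otimes m}=\sum_\ell x_\ell$ along the corresponding eigenspaces, indexed by the eigenvalue $\ell$.

The hypothesis gives $\langle x_\ell,\mathsf B^{\otimes m}x_\ell\rangle\le\ell^\theta\|x_\ell\|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\langle\nu,\mathsf B\nu\rangle^m\le(m+1)^{N+1}\sum_\ell\ell^\theta\|x_\ell\|^2=(m+1)^{N+1}\langle\nu,\mathsf A_N^\theta\nu\rangle^m.$$

Take $m$-th roots, let $m\to\infty$, and then let $N\to\infty$. $\square$

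### A.3 Proof of Theorem 1

Because the treatment sequence is fixed, the operators of $\mathcal M^{\otimes d}$ are $\mathsf A_a^{\otimes d}$ and $\mathsf B^{\otimes d}$.

**Upper bound.** If $\theta_*=0$, use $\mathfrak R_n\le2$. Otherwise $\mathsf B\preceq\mathsf A_a^{\theta_*}$, by norm continuity in the exponent. Tensor powers preserve the order of positive operators, so $\mathsf B^{\otimes d}\preceq(\mathsf A_a^{\otimes d})^{\theta_*}$. Apply Lemma 1 and (2) with $C=1$.

**Lower bound.** For $\theta>1$, apply Lemma 2 to the constant $\nu=n^{-1/2}$. Now let $\theta_*<\theta\le1$.

*Step 1: A trait that the trial measures well.* By Lemma 3, some arm $a$ and some function $\nu$ on a finite panel satisfy

$$\|Q_Z\nu\|^2>\|Q_a\nu\|^{2\theta}\|\nu\|^{2-2\theta}.\tag{3}$$

This is an open condition in $L^2$, so we may take $\nu$ bounded. Centering subtracts $z=(\mathbb E\nu)^2$ from all three squared norms. It preserves (3), because Hölder's inequality gives

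$$z+x^\theta y^{1-\theta}\le(z+x)^\theta(z+y)^{1-\theta}.$$

We may therefore assume $\mathbb E\nu=0$ and $\|\nu\|=1$. Choose $\alpha\in(0,1)$ with $\|Q_a\nu\|^2<\alpha<\|Q_Z\nu\|^{2/\theta}$.

*Step 2: Amplification.* Choose $m\ge1$ with $\alpha^m\le1/n\le\alpha^{m-1}$. The function $\xi=\nu^{\otimes m}$ is bounded and centered, has unit variance, and satisfies

$$\|Q_a\xi\|^2<1/n,\qquad\|Q_Z\xi\|^2\ge(\alpha/n)^\theta.$$

*Step 3: Conversion to an outcome in $[-1,1]$.* Take copies $\xi_1,\dots,\xi_N$ on disjoint blocks of a larger panel. Put $F=N^{-1/2}\sum_j\xi_j$ and $\nu_N=\sin F$.

Let $O$ be either the arm-$a$ measurement or the record. Let $x_j$ and $v_j$ be the conditional mean and variance of $\xi_j$ given $O$. The pairs $(x_j,v_j)$ are i.i.d., with $\mathbb Ex_j=0$. Writing $b^2=\mathbb Ex_j^2$, we have $\mathbb Ev_j=1-b^2$.

The blocks are independent given $O$, and $\xi$ is bounded. Taylor expansion therefore gives, uniformly in $O$,

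$$\mathbb E[e^{iF}\mid O]=\exp\Big(\frac{i}{\sqrt N}\sum_jx_j-\frac1{2N}\sum_jv_j+O(N^{-1/2})\Big).$$

By the central limit theorem and the law of large numbers, $\mathbb E[\nu_N\mid O]$ converges in law to $e^{-(1-b^2)/2}\sin(bG)$. These variables are bounded, so their absolute moments converge. Consequently,

$$\lim_N\|Q_a\nu_N\|^2\le\|Q_a\xi\|^2<\frac1n,\qquad\lim_N\|Q_Z\nu_N\|_1\ge c_0\|Q_Z\xi\|,$$

where $c_0=e^{-1/2}\inf_{0<b\le1}\mathbb E|\sin(bG)|/b>0$. Applying Lemma 2 for large $N$ gives the lower bound $c_0(\alpha/n)^{\theta/2}/16$. $\square$

### A.4 Proof of Theorem 2

Rescale so that $\sigma=1$.

**An operator inequality.** Fix an arm and relabel the type as $W=g_a(U)$. Let $\Pi_0$ be its log-concave envelope. Under $\Pi_0$, let $\mathsf B_t$ be the operator associated with the observation $W+t^{-1/2}G$. Then $\mathsf A:=\mathsf A_a=\mathsf B_1$.

Klartag & Putterman (2021, Theorem 2.4) prove the following. If $W$ has a log-concave density and $\nu\ne0$ lies in the Sobolev space $H^1$ of its law, then

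$$s\mapsto\log\big\|\mathbb E[\nu(W)\mid W+\sqrt s\,G]\big\|$$

is convex on $[0,\infty)$.

For $t\ge1$, comparing $s=0,1/t,1$ gives $\langle\nu,\mathsf B_t\nu\rangle\le\langle\nu,\mathsf A\nu\rangle^{1/t}$ for unit $\nu$. By density this holds throughout $L^2$. It also holds for every product $\Pi_0^{\otimes m}$, which is again log-concave. Lemma 3 yields

$$\mathsf B_t\preceq\mathsf A^{1/t}\qquad(t\ge1).\tag{4}$$

**Upper bound in (a).** Every exposure has the form $MW+c+G$ with $\|M\|\le L$. It can be simulated from a fresh draw $D=W+G/L$, by adding independent $N(0,I-MM^\top/L^2)$ noise to $MD+c$.

Any adaptive record is thus a randomized function of $k$ such draws. Their mean is sufficient for $W$, so

$$\mathsf B\preceq\mathsf B_{kL^2}\preceq\mathsf A^{1/(kL^2)}.$$

Apply Lemma 1 and (2).

**Upper bound in (b).** By the chain rule, the Kullback–Leibler divergence between the laws of $Z$ at types $x$ and $x'$ is at most $kL^2|x-x'|^2/2$. Pinsker's inequality shows that $q$ is $(L\sqrt k/2)$-Lipschitz.

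Under $\Pi_0$, the law of $W$ given $W+t^{-1/2}G$ is $t$-strongly log-concave. Its Poincaré constant is therefore at most $1/t$ (Brascamp & Lieb, 1976). By (4),

$$\langle q,(I-\mathsf A^{1/t})q\rangle\le\langle q,(I-\mathsf B_t)q\rangle=\mathbb E\operatorname{Var}\big(q(W)\mid W+t^{-1/2}G\big)\le\frac{kL^2}{4t}.$$

Take $t=\log n$ and $\lambda=1/n$. For $x\in[0,1]$,

$$\frac\lambda{x+\lambda}\le\sqrt\lambda+\frac{1-x^{1/t}}{1-e^{-1/2}}.$$

Indeed, the first term suffices when $x\ge\sqrt\lambda$, and otherwise the second is at least one. Functional calculus now gives

$$J\le n^{-1/2}+\frac{0.64\,kL^2}{\log n}\le\frac{2kL^2}{\log n}.$$

The claim follows from (2) and $\mathfrak R_n\le2$.

**Lower bound in (a).** Let $U\sim N(0,I/\gamma)$, $g_1(u)=u$ and $g_2(u)=-Lu$. Give treatment 2 at every exposure. (For $L=1$, any protocol works.) The first coordinate $U_1$ has a Gaussian posterior. Its variance is $1/(1+\gamma)$ given an arm-1 measurement, and $1/(kL^2+\gamma)$ given $Z$.

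Take $\nu(u)=\cos(\omega u_1)$ with $\omega^2=(1+\gamma)\log n$. Under a posterior $N(\hat u,v)$, its mean is $e^{-\omega^2v/2}\cos(\omega\hat u)$. Thus $\|Q_1\nu\|^2\le1/n$. Every centered Gaussian $D$ satisfies $\mathbb E|\cos D|\ge\mathbb E\cos^2D\ge1/2$, so Lemma 2 gives

$$\mathfrak R_n\ge\tfrac1{32}\,n^{-(1+\gamma)/(2(kL^2+\gamma))}.$$

Let $\gamma\downarrow0$.

**Lower bound in (b).** Let $U\sim N(0,I)$ and $\omega^2=2\log n$. With $\mathbf e_1$ the first coordinate vector, set

$$g_1(u)=u,\qquad g_2(u)=u+\frac{\cos(\omega u_1)}{2\omega}\,\mathbf e_1.$$

The first coordinate $y$ of $g_2(u)$ has derivative in $[1/2,3/2]$, so both transitions are 2-Lipschitz. Also $|y-u_1|\le1/2$, so $y^2\le2u_1^2+1/2$. The density of $y$ is therefore at most $2\sqrt2e^{1/8}<4$ times the $N(0,2)$ density. Assumption 3 holds.

Take $\nu(u)=\cos(\omega u_1)$. As above, $\|Q_1\nu\|^2\le1/n$. Give each treatment at least $m=\lfloor k/2\rfloor\ge k/3$ times, in a fixed order. Let $\psi$ be the sign of the difference between the first-coordinate averages under treatments 2 and 1. The two rules in Lemma 2 are then those induced by $f(s)=\pm s_1$.

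The noise in this difference has variance at most $2/m$. With $\Phi$ the standard normal distribution function,

$$\mathbb E[\psi\mid U]=2\Phi(r\nu(U))-1\quad\text{for some }r\ge\tfrac14\sqrt{m/\log n}.$$

By symmetry and concavity, $x(2\Phi(rx)-1)\ge x^2(2\Phi(r)-1)$ for $|x|\le1$. Hence

$$\mathbb E[\psi\nu]\ge\tfrac12(2\Phi(r)-1)\ge\tfrac13\min\{1,r\}.$$

Lemma 2 finishes the proof, since $48\cdot4\sqrt3<400$. $\square$

### A.5 Proof of Theorem 3

If $\varphi$ is affine, Theorem 2(a) applies. Conversely, suppose $\mathfrak R_n=O(n^{-c})$. Rescale and relabel so that $U=g_1(U)\sim N(0,I)$.

Let $\psi$ be any function of one treatment-2 measurement with $|\psi|\le1$. Put $q(u)=\mathbb E\psi(\varphi(u)+\sigma G)$, which is continuous. Below, $K$ denotes constants that do not depend on $\psi$.

**Step 1: Geometric polynomial approximation.** The operator $\mathsf A_1$ has eigenvalue $\rho^j$ on Hermite polynomials of degree $j$, where $\rho=1/(1+\sigma^2)$. Suppose $|\nu|\le1$ and $\nu$ is orthogonal to all polynomials of degree at most $m$. Then $\|Q_1\nu\|^2\le\rho^m$. Lemma 2 with $n=\lfloor\rho^{-m}\rfloor$ gives

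$$|\langle q,\nu\rangle|\le Kt^m,\qquad t:=\rho^c<1.$$

By $L^1$–$L^\infty$ duality, there are polynomials $p_m$ of degree at most $m$ with $\|q-p_m\|_{L^1(\Pi)}\le Kt^m$. Put $r_0=p_0$ and $r_m=p_m-p_{m-1}$. Then $q=\sum_mr_m$ in $L^1(\Pi)$, and $\|r_m\|_{L^1(\Pi)}\le Kt^m$.

**Step 2: Entire extension.** Let $H_j$, $j\in\mathbb N_0^d$, be the orthonormal Hermite polynomials for $N(0,I/2)$. Cramér's inequality states that $|H_j(x)|\le Ke^{|x|^2/2}$ on $\mathbb R^d$, uniformly in $j$. Each coefficient of $r_m$ in this basis is therefore bounded by

$$K\int|r_m(x)|\,e^{|x|^2/2}e^{-|x|^2}dx\le Kt^m.$$

Mehler's formula, evaluated at $(z,\bar z)$, gives for $z\in\mathbb C^d$

$$\sum_jt^{|j|}|H_j(z)|^2\le(1-t^2)^{-d/2}\exp\frac{2t|z|^2}{1-t}.$$

By Cauchy–Schwarz,

$$|r_m(z)|\le Kt^m\sum_{|j|\le m}|H_j(z)|\le K(m+1)^{d/2}\,t^{m/2}e^{K|z|^2}.$$

The series $\sum_m r_m$ thus converges locally uniformly on $\mathbb C^d$. It defines an entire extension of $q$ with $|q(z)|\le Ke^{K|z|^2}$.

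**Step 3: Linear growth.** Fix a coordinate $l$ and an integer $j$. Apply Step 2 to $\psi(s)=\cos(js_l)$ and $\psi(s)=\sin(js_l)$. Since

$$\mathbb E[e^{ijS_l}\mid U=u]=e^{-j^2\sigma^2/2}e^{ij\varphi_l(u)},$$

the function $e^{ij\varphi_l}$ has an entire extension $F_j$ with

$$|F_j(z)|\le K\exp\big(j^2\sigma^2/2+K|z|^2\big).$$

The identity theorem gives $F_1F_{-1}=1$ and $F_j=F_1^j$. Hence $F_1=e^{i\chi}$ for an entire function $\chi$. On $\mathbb R^d$, the difference $\chi-\varphi_l$ is continuous with values in $2\pi\mathbb Z$, so we may take it to be zero.

Using both signs of $j$, we obtain

$$|j|\,|\operatorname{Im}\chi(z)|\le\log K+j^2\sigma^2/2+K|z|^2.$$

Choosing $|j|=\lfloor|z|\rfloor+1$ gives $|\operatorname{Im}\chi(z)|\le K(1+|z|)$. A harmonic function of linear growth is affine. By the Cauchy–Riemann equations, $\chi$ is affine, and hence so is $\varphi_l$. $\square$

### A.6 Proof of Theorem 4

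Let $\bar X\sim N(W,\sigma^2I/m)$ be the vector of treatment-wise averages in the trial. It is sufficient for $U$. Replacing $\delta(Z)$ by $\mathbb E[\delta(Z)\mid\bar X]$ preserves its value and requires only $\sigma$. We may therefore consider rules based on $\bar X$.

**Step 1: Moving some noise into the type.** Take $s>0$ with $s^2<\min\{\sigma^2/m,\tau^2/2\}$, and set $W'=W+sG$. Jointly with $U$, the vectors $X$ and $\bar X$ can each be represented as $W'$ plus independent Gaussian noise. The respective noise variances are $\sigma^2-s^2$ and $\sigma^2/m-s^2$.

The bound (1) and Lemma 1 therefore apply with type $W'$ and outcome means $\mathbb E[\mu_a(U)\mid W']$. For every $x\in\mathbb R^{2d}$,

$$\frac{|x|^2}{2\tau^2}\le\frac{|x-W|^2}{2s^2}+\frac{|W|^2}{\tau^2}.$$

It follows that the law of $W'$ is at most $C\Pi_0$, where $\Pi_0=N(0,\tau^2I)$ and $C=C_0(\tau/s)^{2d}$.

**Step 2: The estimator.** Both arms now have the same operators $Q$ and $\mathsf A$. Under $\Pi_0$, the orthonormal Hermite basis $(e_j)$ diagonalizes $\mathsf A$ and $\mathsf B$. The eigenvalues are $\alpha^{|j|}$ and $\beta^{|j|}$, where

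$$\alpha=\frac{\tau^2}{\tau^2+\sigma^2-s^2},\qquad\beta=\frac{\tau^2}{\tau^2+\sigma^2/m-s^2}.$$

Thus $\mathsf B=\mathsf A^{\theta_s}$ with $\theta_s=\log\beta/\log\alpha\in(0,1)$. As $s\downarrow0$, $\theta_s\to\theta_0$. Fix $s$ with $\theta_s>\theta$.

Let $\hat y_{aj}$ be the average of $Y\,Qe_j(X)$ over arm $a$. Since $\mathbb E\hat y_{aj}^2\le C\alpha^{|j|}$, these coefficients are almost surely square summable. Define

$$\hat f_a=\sum_j\frac{\hat y_{aj}}{\alpha^{|j|}+1/n}\,Q_Ze_j.$$

The weighting estimator of Lemma 1 equals $\hat V_a(\delta)=\mathbb E_0[\delta_a(\bar X)\hat f_a(\bar X)]$, where $\mathbb E_0$ integrates over $\bar X$ under $\Pi_0$. Hence $\hat V=\hat V_1+\hat V_2$ is maximized by the rule $\hat\delta$ that picks the larger $\hat f_a(\bar X)$.

**Step 3: Uniform error.** By Lemma 1, the squared bias of $\hat V_a(\delta)$ is at most $Cn^{-\theta_s}$ for every rule. The corresponding function $h=\sum_jh_je_j$ satisfies

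$$\sum_j(\alpha^{|j|}+1/n)\,h_j^2=nJ\le n^{1-\theta_s}.$$

The centered estimator is $\sum_jh_j(\hat y_{aj}-\mathbb E\hat y_{aj})$, and $\operatorname{Var}\hat y_{aj}\le C\alpha^{|j|}/n$. By Cauchy–Schwarz,

$$\mathbb E\sup_\delta\big|\hat V_a(\delta)-\mathbb E\hat V_a(\delta)\big|^2\le Cn^{-\theta_s}\sum_{j\in\mathbb N_0^{2d}}\min\{1,n\alpha^{|j|}\}.$$

The last sum is $O((1+\log n)^{2d})$. Since $\theta_s>\theta$, this proves the first claim. Because $\hat\delta$ maximizes $\hat V$, its excess regret is at most $2\sup_\delta|\hat V(\delta)-V(\delta)|$, which proves the second. $\square$
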